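# Exact Operator Norm Low Rank Approximation Inside Several Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Given matrices $A_1,\dots,A_m$ with $n$ rows, a matrix $B\in\mathbb R^{n\times d}$ and ranks $k_1,\dots,k_m$, we study

$$\mathrm{OPT}:=\inf_{\operatorname{rank}(X_p)\le k_p}\|A_1X_1+\dots+A_mX_m-B\|_2 .$$

For $m=1$, the SVD solves the Frobenius norm version, and Sou and Rantzer (2012) solved the operator norm version.

We determine how far exact solvability extends. For two arbitrary subspaces we prove a formula: OPT is the largest of four singular values and the supremum of a fifth over one scalar parameter. The formula, and a polynomial time algorithm, extend to every family in which each column span is incomparable under inclusion with at most one other. For every other pattern of inclusions the problem is NP-hard, already for three disjoint blocks of rows. In contrast, the Frobenius norm version is NP-hard for two nested subspaces. The same method finds the nearest matrix in operator norm under any two constraints of the form $\operatorname{rank}(UYV-C)\le r$.

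## 1. Introduction

Low rank models are often fitted against more than one set of features. In regression with two sets of regressors (Velu, 1991), each group of features $A_p$ has its own coefficient matrix and its own rank. In the analysis of joint and individual variation (Lock et al., 2013), the rows of $B$ come in blocks, and $B$ is approximated by one low rank matrix per block plus one shared by all blocks. Both lead to

$$\inf_{\operatorname{rank}(X_p)\le k_p}\Big\|\sum_{p=1}^m A_pX_p-B\Big\|. \tag{1}$$

Such models are usually fitted by alternating minimization, with no guarantee of global optimality.

Gupta, Kacham and Woodruff (n.d.) ask for exact or approximate solutions of (1) when $m=1$. In their setting the Frobenius norm is easy and the operator norm is the difficult case. We ask for which families of subspaces (1) can be solved at all. It turns out that from the second subspace onward, the roles of the two norms are reversed.

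Consider $m=2$, and let $\Pi_A^\perp$ project onto the orthogonal complement of the column span of $A$. We can project away any subset of the terms and bound the rank of the others. This gives four lower bounds on OPT:

$$\sigma_1(\Pi^\perp_{[A_1\,A_2]}B),\qquad \sigma_{k_2+1}(\Pi^\perp_{A_1}B),\qquad \sigma_{k_1+1}(\Pi^\perp_{A_2}B),\qquad \sigma_{k_1+k_2+1}(B). \tag{2}$$

For one subspace, bounds of this kind are tight. For two they are not. Take $k_1=k_2=1$ and

$$B=\begin{bmatrix}1&0\\0&2\\1&0\\0&2\end{bmatrix},\qquad A_1=\begin{bmatrix}I_2\\0\end{bmatrix},\qquad A_2=\begin{bmatrix}0\\I_2\end{bmatrix}.$$

The best bound in (2) is $1$. The Frobenius norm solution truncates the SVD of each block and has operator norm error $\sqrt2$. One does better by discarding the direction $(2,1)$ in the first block and $(2,-1)$ in the second. The two residuals are then orthogonal, and the error is $\sqrt{8/5}$.

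The missing lower bound comes from two copies of the problem. Put

$$A_\gamma=\begin{bmatrix}A_1&A_2\\ \gamma A_1&-\gamma A_2\end{bmatrix},\qquad \beta=\sup_{0<\gamma\le1}\ \sigma_{k_1+k_2+1}\left(\Pi^\perp_{A_\gamma}\begin{bmatrix}B&0\\0&B\end{bmatrix}\right). \tag{3}$$

In the example, $\gamma=1/2$ gives $\sqrt{8/5}$. We prove that for all $A_1,A_2,B,k_1,k_2$, **OPT is the largest of the five numbers in (2) and (3).**

For general $m$, let $\mathcal A_p$ be the column span of $A_p$, and let $\mathcal P$ be a partial order on the indices. An instance has *pattern* $\mathcal P$ if $\mathcal A_p\subseteq\mathcal A_q$ whenever $p<q$ in $\mathcal P$. Nothing is assumed about incomparable indices. The order $\mathcal P$ is a *semichain* if every element is incomparable with at most one other. We classify the complexity of (1) for every fixed pattern.

| Pattern | Operator norm | Frobenius norm |
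|---|---|---|
| One element | polynomial (known) | polynomial (known) |
| Semichain with $m\ge2$ | **exact formula, polynomial** | **NP-hard** |
| Any other pattern | **NP-hard** | **NP-hard** |

The middle row contains regression with two sets of regressors, and joint and individual variation with two blocks.

## 2. Related work

The operator norm problem for one subspace has the following solution.

**Theorem 2.1** (Sou and Rantzer (2012); in this form, Kacham and Woodruff (2021, Corollary 5))**.**

$$\inf_{\operatorname{rank}(X)\le k}\|AX-B\|_2=\max\{\|\Pi_A^\perp B\|_2,\ \sigma_{k+1}(B)\}.$$

Gupta et al. (n.d.) accelerate the resulting algorithm by sketching, at the price of an additive error $\epsilon\|B\|_2$. Kacham and Woodruff (2021) obtain relative error with Krylov methods. We know of no earlier exact solution for two arbitrary subspaces.

Several of our tools have precedents. Treating operator norm approximation as a search for positive subspaces of an indefinite form goes back at least to Ball and Helton (1983). Formulas that optimize a singular value of a doubled matrix over a scalar are known for the distance to a multiple eigenvalue (Malyshev, 1999), for two prescribed eigenvalues (Gracia, 2005; Lippert, 2005), and for real perturbation values (Bernhardsson et al., 1998). The last of these, and the work of Li and Sze (2008) on isotropic subspaces, derive the existence of a subspace from the inertia of a one-parameter family of forms. Our Lemma 4.2 is of this kind, but it must produce a subspace that meets two given subspaces in prescribed dimensions.

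Bondarenko et al. (2013) classify systems of subspaces up to isometry when the pattern is a semichain, and show that the classification is wild otherwise. Their theorem suggested our dividing line, although our proofs do not use it. Related hardness results concern optimization over Grassmannians (Lai et al., 2024) and the unbalanced Procrustes problem (Shu, 2026). Our Frobenius norm reduction also passes through a Procrustes-type problem.

Section 3 reduces (1) to finding a positive subspace, which settles chains. Section 4 handles incomparable pairs and contains the main result, Theorem 4.3. Section 5 proves the hardness results.

**Notation.** We write $\Pi_N$ for the orthogonal projection onto a subspace $N$, and set $\sigma_j(M)=0$ for $j>\operatorname{rank}M$. We assume that each $A_p$ has at most $n$ columns. A matrix is *feasible* if it equals $\sum_pA_pX_p$ with $\operatorname{rank}X_p\le k_p$. For a downward closed set (*down-set*) $D\subseteq\mathcal P$, let

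$$N_D=\Big(\sum_{p\in D}\mathcal A_p\Big)^\perp,\qquad r_D=\sum_{p\notin D}k_p,\qquad \alpha_D=\sigma_{r_D+1}(\Pi_{N_D}B).$$

A semichain splits into *layers* of one or two elements, with each element below all elements of later layers. Its down-sets are the unions of initial layers, possibly with one element of the next layer added. There are $O(m)$ of them, and they again form a semichain.

## 3. Positive Subspaces

We identify a symmetric matrix $J$ with the form $J(x,y)=x^TJy$. A subspace is *$J$-positive* if $J$ is positive definite on it. Let $n_+(J|N)$ and $n_-(J|N)$ count the positive and negative eigenvalues of the restriction of $J$ to $N$.

Every $J$-positive $L\subseteq N$ extends to a $J$-positive subspace of $N$ of dimension $n_+(J|N)$. Indeed, $N$ is the direct sum of $L$ and its $J$-orthogonal complement in $N$, and we can add a largest positive subspace of that complement.

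For $s>0$ let $J^{(s)}=s^2I-BB^T$. Then $L$ is $J^{(s)}$-positive exactly when $\|\Pi_LB\|_2<s$, and

$$\begin{aligned}\sigma_{r+1}(\Pi_NB)<s&\iff n_+(J^{(s)}|N)\ge\dim N-r,\\ \sigma_{r+1}(\Pi_NB)\le s&\iff n_-(J^{(s)}|N)\le r.\end{aligned} \tag{4}$$

A feasible $Y$ has $\operatorname{rank}(\Pi_{N_D}Y)\le r_D$, so $\mathrm{OPT}\ge\alpha_D$. For semichains these rank conditions describe the closure of the feasible set.

**Lemma 3.1** (Splitting)**.** *Let $\mathcal P$ be a semichain. If $\operatorname{rank}(\Pi_{N_D}Y)\le r_D$ for every down-set $D$, then $Y$ is a limit of feasible matrices.*

*Proof.* We use induction on the number of layers. With no layers, $Y=0$. Otherwise let the lowest layer be $\{1,2\}$. If it has only one element, take $\mathcal A_2=\mathcal A_1$ and $k_2=0$. Let $K$ be the sum of the ranks in higher layers, let $Z$ be the column span of $Y$, and put $g=\dim Z-K$.

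Build a basis of $Z$ as follows. Take $c$ vectors spanning $Z\cap\mathcal A_1\cap\mathcal A_2$. Add $b_i$ vectors to span $Z\cap\mathcal A_i$, for $i=1,2$. Add $a$ vectors to span $Z\cap(\mathcal A_1+\mathcal A_2)$, and complete the basis arbitrarily. Since $\operatorname{rank}(\Pi_{N_D}Y)=\dim Z-\dim(Z\cap N_D^\perp)$, the hypotheses give

$$g\le\min\{k_1+k_2,\ \ c+b_1+k_2,\ \ c+b_2+k_1,\ \ a+b_1+b_2+c\}. \tag{5}$$

Write $Y$ as a sum of rank one terms, one for each basis vector. We pay for at least $g$ of them from the budgets $k_1,k_2$.

A $b_i$-term costs one unit of $k_i$. A $c$-term costs one unit of either budget. An $a$-term $(z_1+z_2)w^T$, with $z_i\in\mathcal A_i$, costs one unit of each. In the limit it can carry a $c$-term $z_0w_0^T$ at no extra cost, because as $\eta\to0$,

$$(z_0+\eta z_1)(w_0+w/\eta)^T+(z_2-z_0/\eta)w^T\ \longrightarrow\ z_0w_0^T+(z_1+z_2)w^T.$$

Pay for $u_i=\min(b_i,k_i)$ of the $b_i$-terms, leaving budgets $k_i'=k_i-u_i$. Next pay for $\min(a,k_1',k_2')$ of the $a$-terms, and then for as many $c$-terms as possible. The number of terms paid for is

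$$u_1+u_2+\min\{a+c,\ k_1'+c,\ k_2'+c,\ k_1'+k_2'\}.$$

Each $u_i$ equals $b_i$ or $k_i$, so this is at least the right side of (5).

The unpaid terms sum to a matrix $Y'$ of rank at most $K$. The columns of $Y-Y'$ lie in $\mathcal A_1+\mathcal A_2$, which is contained in every higher subspace. Hence $Y'$ satisfies the hypotheses for the remaining layers. ∎

Suppose now that we find a $J^{(s)}$-positive subspace $L$ with

$$\dim(L\cap N_D)\ge\dim N_D-r_D\quad\text{for every down-set }D. \tag{6}$$

Set $Y=(I-\Pi_L)B$. Then $\|B-Y\|_2<s$. Also $Y^T$ vanishes on $L\cap N_D$, so Lemma 3.1 applies and $\mathrm{OPT}<s$.

If $\mathcal P$ is a chain and $s>\max_D\alpha_D$, we obtain $L$ by extending a positive subspace through the nested spaces $N_D$. Thus $\mathrm{OPT}=\max_D\alpha_D$ for chains, which recovers Theorem 2.1. The argument stops at an incomparable pair, because a sum of two positive subspaces need not be positive. The next section finds the exact obstruction.

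## 4. Doubled Subspaces

Let $p,q$ be an incomparable pair in a semichain. Define $A_\gamma$ from $A_p,A_q$ as in (3), and put

$$r_{pq}=k_p+k_q+2\sum_{p'>p}k_{p'},\qquad \beta_{pq}=\sup_{0<\gamma\le1}\sigma_{r_{pq}+1}\big(\Pi^\perp_{A_\gamma}(I_2\otimes B)\big).$$

**Lemma 4.1** (Doubling bound)**.** $\mathrm{OPT}\ge\beta_{pq}$.

*Proof.* With $v_\pm=(1,\pm\gamma)^T$, the column span of $A_\gamma$ is $v_+\otimes\mathcal A_p+v_-\otimes\mathcal A_q$. It suffices to show that $\Pi^\perp_{A_\gamma}(I_2\otimes Y)$ has rank at most $r_{pq}$ for every feasible $Y$.

Write $I_2=v_+v_+^T/\|v_+\|^2+ww^T$. The projection annihilates $v_+v_+^T\otimes A_pX_p$, so term $p$ contributes rank at most $k_p$. In the same way, term $q$ contributes at most $k_q$. A term below $p$ and $q$ is annihilated entirely, since $v_+$ and $v_-$ span $\mathbb R^2$. A term $p'$ above them contributes at most $2k_{p'}$. ∎

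To express this bound through inertia, define for subspaces $N,N'$ the quadratic form

$$J_t(x,y)=J(x,x)+2t\,J(x,y)+J(y,y)\qquad\text{on }N\times N'.$$

Take $N=\mathcal A_p^\perp$, $N'=\mathcal A_q^\perp$ and $u_\pm=(\pm\gamma,1)^T/\sqrt{1+\gamma^2}$. The map $(x,y)\mapsto u_+\otimes x+u_-\otimes y$ is injective on $N\times N'$. Its image is orthogonal to the columns of $A_\gamma$, because $u_\pm\perp v_\mp$. By counting dimensions, the image is their whole orthogonal complement. The map pulls $I_2\otimes J$ back to $J_t$, where

$$t=u_+^Tu_-=\frac{1-\gamma^2}{1+\gamma^2}\in[0,1).$$

So (4), applied to $I_2\otimes B$, gives

$$\begin{aligned}\beta_{pq}<s&\implies n_+(J^{(s)}_t)\ge\dim N+\dim N'-r_{pq}\quad\text{for all }t\in[0,1),\\ \beta_{pq}\le s&\iff n_-(J^{(s)}_t)\le r_{pq}\quad\text{for all }t\in[0,1).\end{aligned} \tag{7}$$

The following lemma says that there are no other obstructions.

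**Lemma 4.2.** *Consider a finite family of subspaces arranged in layers of one or two, each contained in all subspaces of later layers. Give each subspace $N$ an integer demand $\ell_N$. Let $J\prec J'$ be symmetric matrices such that*

*(a) $n_+(J|N)\ge\ell_N$ for every $N$;*

*(b) $n_+(J_t|N\times N')\ge\ell_N+\ell_{N'}$ for every two-element layer $\{N,N'\}$ and all $t\in[0,1)$.*

*Then there is a $J'$-positive subspace $L$ with $\dim(L\cap N)\ge\ell_N$ for every $N$.*

We defer the proof to the end of this section. It is constructive and yields Algorithm 1.

---

**Algorithm 1** Low Rank Approximation Inside a Semichain

**Require:** $(A_p,k_p)_{p\in\mathcal P}$, $B$, $s>0$, $\epsilon>0$

1. Draw $J$ from a density on the set $J^{(s)}\prec J\prec J^{((1+\epsilon)s)}$. Set $L\leftarrow\{0\}$.
2. **for** each layer of the family $\{N_D\}$, smallest subspaces first, **do**
   - Let $W$ be the intersection of the subspaces in the layer.
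   - Extend $L$ to a largest $J$-positive subspace of $W$.
   - If the layer is a pair, set $L\leftarrow L\oplus Z\oplus Z'$, with $Z,Z'$ as in the proof of Lemma 4.2.
   - If (6) cannot be met in this layer, **return** "$\mathrm{OPT}\ge s$".
3. Split $(I-\Pi_L)B$ by Lemma 3.1 and **return** $X_1,\dots,X_m$.

---

**Theorem 4.3.** *For every instance whose pattern is a semichain,*

$$\mathrm{OPT}=\max\Big\{\max_{D}\alpha_D,\ \max_{\{p,q\}}\beta_{pq}\Big\}, \tag{8}$$

*where $D$ ranges over down-sets and $\{p,q\}$ over incomparable pairs. Moreover:*

1. *For rational input and rational $s\ge0$, whether $\mathrm{OPT}\le s$ can be decided in deterministic polynomial time in the bit model.*
2. *If $s>\mathrm{OPT}$, then with probability one Algorithm 1 returns a feasible solution of error less than $(1+\epsilon)s$. In exact arithmetic it uses $O(mn^2(n+d))$ operations and at most $m/2$ eigendecompositions of order at most $n$.*

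*Proof.* Section 3 and Lemma 4.1 give "$\ge$" in (8). Let $s$ exceed the right side, and let $s'>s$. We apply Lemma 4.2 to the subspaces $N_D$, with demands $\dim N_D-r_D$, and with $J=J^{(s)}$ and $J'=J^{(s')}$.

Condition (a) follows from (4). A two-element layer of this family consists of $N_D=\mathcal A_p^\perp$ and $N_{D'}=\mathcal A_q^\perp$, where $D,D'$ are the down-sets generated by an incomparable pair $p,q$. Since $r_D+r_{D'}=r_{pq}$, condition (b) follows from (7). We obtain a $J^{(s')}$-positive $L$ satisfying (6), so $\mathrm{OPT}<s'$. This proves (8).

For part 1, use the second lines of (4) and (7), which also hold for $s=0$. In rational bases, $J^{(s)}_t$ is a rational matrix that depends affinely on $t$. Let $\chi(t)$ be the lowest order coefficient of its characteristic polynomial that is not identically zero. Between consecutive real roots of $\chi$ the rank is constant, and hence so is the inertia. Since $n_-$ is lower semicontinuous, it suffices to test one rational $t$ in each interval into which these roots divide $(0,1)$. Real root isolation and the inertia of a rational matrix both take polynomial time.

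For part 2, Algorithm 1 is the construction above with $s'=(1+\epsilon)s$. Each layer needs a constant number of eliminations and matrix products, and each pair needs one eigendecomposition. The splitting error in Lemma 3.1 is linear in $\eta$, so we can choose $\eta$ to keep the total error below $s'$. ∎

Lemma 4.2 also applies to two-sided constraints.

**Corollary 4.4** (Any two rank constraints)**.** *For $i=1,2$, let matrices $U_i,V_i,C_i$ and an integer $r_i$ be given, where $V_i$ has full column rank $c_i$. In $\mathbb R^d\times\mathbb R^n$ put*

$$N_i=\{(V_iu,\,y): U_iy=(U_iBV_i-C_i)u\},\qquad \ell_{N_i}=c_i-r_i .$$

*Then the infimum of $\|B-Y\|_2$ subject to $\operatorname{rank}(U_iYV_i-C_i)\le r_i$ for $i=1,2$ equals the infimum of those $s>0$ for which $J=\operatorname{diag}(s^2I_d,-I_n)$ satisfies (a) and (b).*

*Proof.* The graph of $B-Y$ meets $N_i$ in dimension $\dim\ker(U_iYV_i-C_i)$. It is $J$-positive exactly when $\|B-Y\|_2<s$. In that case $J_t$ is positive definite on the product of the two intersections for $t<1$. So any $Y$ that meets the constraints with error below $s$ implies (a) and (b).

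Conversely, assume (a) and (b), and let $s'>s$. Apply Lemma 4.2 with $J'=(s/s')\operatorname{diag}(s'^2I_d,-I_n)\succ J$, and extend $L$ to a $J'$-positive subspace of dimension $d$. This subspace is the graph of a matrix $E$ with $\|E\|_2<s'$, and $Y=B-E$ meets both constraints. ∎

Examples include low rank approximation that leaves a given submatrix unchanged, and the nearest matrix having two given real eigenvalues with at least given geometric multiplicities.

Before proving Lemma 4.2 we need an indefinite version of the principal angle decomposition.

**Lemma 4.5.** *Let $J$ be nondegenerate on subspaces $S$ and $S'$, with $J$-orthogonal projections $\pi$ and $\pi'$ onto them. Suppose that $T=\pi\pi'|_S$ has simple eigenvalues, none equal to $0$ or $1$. Then*

$$S=\bigoplus_{i\ge1}S_i,\qquad S'=S_0'\oplus\bigoplus_{i\ge1}S_i',$$

*where summands with different indices are $J$-orthogonal. For $i\ge1$, in suitable coordinates, $J_t$ on $S_i\times S_i'$ is one of*

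- *(I) $\ \pm(x^2+2t\theta xy+y^2)$, with $x,y\in\mathbb R$, $\theta>0$ and $\theta\ne1$;*
- *(II) $\ \pm(x^2+2t\theta xy-y^2)$, with $x,y,\theta\in\mathbb R$;*
- *(III) $\ \operatorname{Re}(x^2+2t\theta xy+y^2)$, with $x,y\in\mathbb C$ and $\operatorname{Im}\theta>0$.*

*Proof.* For $\xi,\zeta\in S$ we have

$$J(\xi,\pi'\zeta)=J(\pi'\xi,\pi'\zeta)=J(\xi,T\zeta). \tag{9}$$

Extend $J$ bilinearly to complex vectors. By (9), $T$ is self-adjoint for $J$, so eigenvectors for different eigenvalues are $J$-orthogonal. Nondegeneracy then gives $J(\xi,\xi)\ne0$ for every eigenvector $\xi$.

Let the $S_i$ be the real eigenlines of $T$ and the real planes belonging to conjugate pairs of eigenvalues. Put $S_i'=\pi'S_i$. Since $T$ is invertible, $\pi'$ is injective on $S$, and $J$ is nondegenerate on $\pi'S$. Let $S_0'$ be the $J$-orthogonal complement of $\pi'S$ in $S'$. It is also $J$-orthogonal to $S$. The remaining orthogonality relations follow from (9).

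For a real eigenvalue $\lambda$, normalize $J(\xi,\xi)=\pm1$ and use the basis vectors $\xi$ and $\pi'\xi/\sqrt{|\lambda|}$. This gives (I) if $\lambda>0$ and (II) if $\lambda<0$, with $\theta=\lambda/\sqrt{|\lambda|}$.

For a nonreal eigenvalue $\lambda$, normalize $J(\xi,\xi)=2$ and take $\theta^2=\lambda$ with $\operatorname{Im}\theta>0$. The parametrizations $x\mapsto\operatorname{Re}(x\xi)$ and $y\mapsto\pi'\operatorname{Re}(y\xi/\theta)$ give (III). ∎

*Proof of Lemma 4.2.* **General position.** Consider a layer $\{N,N'\}$ with $\dim N\le\dim N'$, and put $W=N\cap N'$. We want $J$ to be nondegenerate on $W$, $N$ and $N'$. We also want the $J$-orthogonal complements $S$ of $W$ in $N$, and $S'$ of $W$ in $N'$, to satisfy the hypothesis of Lemma 4.5.

These requirements say that finitely many rational functions of $J$ do not vanish. They hold for at least one $J$. To see this, choose a basis of $W$ and complete it to bases of $N$ and $N'$. Let $J$ be the identity in each of these bases, with cross block $[\operatorname{diag}(2,3,\dots)\ \ 0]$ between the two completions. Hence the requirements fail only on a proper algebraic set.

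Increasing $J$ in the semidefinite order increases $J_t$ for $0\le t\le1$, so it preserves (a) and (b). We may therefore replace $J$ by almost any matrix between $J$ and $J'$, and assume general position in every layer. It now suffices to build a $J$-positive $L$.

**Reduction to one pair.** We process the layers in increasing order, keeping $L$ inside the sum of the subspaces seen so far. At a one-element layer $\{N\}$, extend $L$ to a largest positive subspace of $N$. This meets the demand by (a).

At a pair we have $L\subseteq W$. Extend $L$ inside $W$ to dimension $w=n_+(J|W)$, and put

$$a=\ell_N-w,\qquad a'=\ell_{N'}-w,\qquad e=n_+(J|S),\qquad e'=n_+(J|S').$$

Condition (a) gives $a\le e$ and $a'\le e'$. The form $J_t$ splits over $(W\times W)\oplus(S\times S')$, and for $t<1$ the first summand has $2w$ positive eigenvalues. So (b) gives

$$n_+(J_t|S\times S')\ge a+a'\qquad(0\le t<1). \tag{10}$$

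We will find $Z\subseteq S$ and $Z'\subseteq S'$, of dimensions at least $a$ and $a'$, with $J_1$ positive definite on $Z\times Z'$. Both are $J$-orthogonal to $W$. Then $L\oplus Z\oplus Z'$ is positive and meets both demands.

**Counting.** Apply Lemma 4.5. Call a block of type (I) with $\theta>1$ a *conflict* if its sign is $+$, and a *helper* if its sign is $-$. Call all other blocks, including $S_0'$, *free*.

On a free block, $n_+(J_t)$ is constant for $t\in[0,1]$, because $J_t$ stays nondegenerate. In a free block we can also choose largest positive subspaces on the two sides whose sum is positive:

- In type (I) with $\theta<1$, take both lines if the sign is $+$, and neither otherwise.
- In type (II), take the one positive line. In $S_0'$, take any largest positive subspace.
- In type (III), each side has one positive eigenvalue. Take the real lines through $x=y=(i\bar\theta)^{1/2}$. They are positive since $\operatorname{Re}x^2=\operatorname{Im}\theta>0$. They are $J$-orthogonal since $\theta xy=i|\theta|^2$.

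A conflict has two positive eigenvalues when $t\theta<1$, and one otherwise. A helper has one when $t\theta>1$, and none otherwise. Let $c(t)$ count the conflicts with $t\theta\ge1$, and let $h(t)$ count the helpers with $t\theta>1$. Then

$$n_+(J_t|S\times S')=e+e'-c(t)+h(t).$$

Put $\delta=\max_{0\le t<1}(c(t)-h(t))\ge0$. By (10),

$$a+a'\le e+e'-\delta. \tag{11}$$

**Matching.** List the conflicts as $\theta_1>\theta_2>\cdots$ and the helpers as $\theta_1'>\theta_2'>\cdots$. For $j>\delta$, take $t=1/\theta_j$. Then $c(t)=j$, so $h(t)\ge j-\delta$. Thus helper $j-\delta$ exists and $\theta'_{j-\delta}>\theta_j$. Match conflict $j$ with that helper.

Consider a matched pair $\theta<\theta'$, and let $\rho=\sqrt{\theta/\theta'}$. On each side, take the vector with coordinate $1$ in the conflict and $\rho$ in the helper. Both vectors have $J$-square $1-\rho^2>0$, and their $J$-product is $\theta-\rho^2\theta'=0$. So a matched conflict supplies one dimension to each of $Z$ and $Z'$.

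At this point $\dim Z=e-\delta$ and $\dim Z'=e'-\delta$. Each of the $\delta$ unmatched conflicts can supply one more dimension to whichever side we choose. The shortfalls are $\max(0,a-e+\delta)$ and $\max(0,a'-e'+\delta)$. Each is at most $\delta$, and if both are positive then their sum is at most $\delta$ by (11). Hence both can be filled. The pieces come from mutually $J$-orthogonal groups of blocks, so their sum is positive. ∎

## 5. Hardness

We now show that Theorem 4.3 cannot be extended to other patterns or to the Frobenius norm, unless P = NP. We reduce from one-in-three satisfiability without negations and from unweighted Max-Cut, both NP-complete (Garey and Johnson, 1979). Below, "poly" denotes a quantity bounded by a fixed polynomial in the size of the instance we reduce from.

We use two observations.

- Hardness for an induced suborder passes to the whole pattern. Give each additional element rank zero, and let its subspace be the sum of the original subspaces below it.
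- Let $K$ be a symmetric integer matrix with entries of size poly. For a large enough integer $s=\mathrm{poly}$, the matrix $s^2I-K$ is diagonally dominant. It is then a sum of poly many matrices $vv^T$ with $v=e_i$ or $v=e_i\pm e_j$. So it equals $BB^T$ for a matrix $B$ with entries in $\{0,\pm1\}$.

### 5.1. Patterns that are not semichains

**Theorem 5.1.** *If $\mathcal P$ is not a semichain, then for some constant $c$ it is NP-hard to approximate $\mathrm{OPT}$ within a factor $1+n^{-c}$ on instances with pattern $\mathcal P$. This holds for coordinate subspaces $\mathcal A_p$ and matrices $B$ with entries in $\{0,\pm1\}$.*

We first encode satisfiability by three quadratic forms.

**Lemma 5.2.** *From a one-in-three formula one can construct, in polynomial time, quadratic forms $F_0,F_1,F_2$ on $\mathbb R^\nu$ with integer coefficients of size* poly*, an integer $\kappa$, and $\eta=1/\mathrm{poly}$, with the following properties.*

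1. *If the formula is satisfiable, all three forms vanish on a common $\kappa$-dimensional subspace.*
2. *If $F_j(z)\ge-\eta\|z\|^2$ for $j=0,1,2$ on a common $\kappa$-dimensional subspace, the formula is satisfiable.*

*Proof.* Write the formula as $Mx=-\mathbf 1$, with $x\in\{\pm1\}^a$ and $M\in\{0,1\}^{b\times a}$. Put $\kappa=a+b+1$ and $z=(y,f,g)\in\mathbb R^\kappa\times\mathbb R^a\times\mathbb R^a$. Define the forms as the coefficients of a polynomial in $\tau$:

$$\begin{aligned}F_0+\tau F_1+\tau^2F_2={}&\sum_{i\le a}(\tau-i)^2(y_i^2-f_i^2)+(\tau-\kappa)^2(ay_\kappa^2-\|g\|^2)\\&+(\tau-\kappa)\sum_{i\le a}(\tau-i)(y_\kappa f_i-y_ig_i)\\&+(\tau-\kappa)\sum_{j\le b}(\tau-a-j)\,y_{a+j}\big((Mg)_j+y_\kappa\big).\end{aligned}$$

If $x$ is a solution, every term vanishes on the subspace given by $f_i=x_iy_i$ and $g=y_\kappa x$. This proves part 1.

For part 2, let $Z$ be the subspace, and assume $\eta<1/2$. When $y=0$ we have $F_2=-\|f\|^2-\|g\|^2$. So $Z$ projects bijectively onto the $y$-coordinates, and it has a basis $z_l=(e_l,f^l,g^l)$ for $1\le l\le\kappa$.

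For fixed $y$, the form $F_2$ is $-\|f\|^2-\|g\|^2$ plus an affine function of $(f,g)$. Hence $F_2(z_l)\ge-\eta\|z_l\|^2$ forces $\|z_l\|\le\mathrm{poly}$. Let $\Gamma_j$ be the matrix of $F_j$ in this basis. Then $\Gamma_j\succeq-\mathrm{poly}\cdot\eta\,I$.

Evaluating the defining identity at $z=z_l$ and $\tau=l$ gives

$$(\Gamma_0)_{ll}+l(\Gamma_1)_{ll}+l^2(\Gamma_2)_{ll}=-\sum_i(l-i)^2(f_i^l)^2-(l-\kappa)^2\|g^l\|^2 .$$

Each term on the left is at least $-\mathrm{poly}\cdot\eta$, and the right side is nonpositive. This has two consequences. First, $f_i^l$ for $i\ne l$ and $g^l$ for $l\ne\kappa$ have size at most $\mathrm{poly}\cdot\sqrt\eta$. Second, the diagonal entries of $\Gamma_2$ are at most $\mathrm{poly}\cdot\eta$. Since $\Gamma_2+\mathrm{poly}\cdot\eta\,I\succeq0$, all its entries then have size at most $\mathrm{poly}\cdot\eta$.

Put $x_i=f_i^i$ and $x'=g^\kappa$. Up to errors of $\mathrm{poly}\cdot\sqrt\eta$,

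$$(\Gamma_2)_{ii}=1-x_i^2,\qquad 2(\Gamma_2)_{i\kappa}=x_i-x_i',\qquad 2(\Gamma_2)_{a+j,\kappa}=(Mx')_j+1 .$$

So for small enough $\eta=1/\mathrm{poly}$, every entry of the integer vector $M\operatorname{sign}(x)+\mathbf 1$ has size less than one. This vector is therefore zero. ∎

*Proof of Theorem 5.1.* Some element, say $1$, is incomparable with two others, say $2$ and $3$. We may assume that either $2<3$ or these two are incomparable.

Let $\mathbb R^n=V_1\oplus V_2\oplus V_3$, with coordinates $z\in V_1=\mathbb R^\nu$ and $(u_j,v_j)\in V_j=\mathbb R^\nu\times\mathbb R^\nu$ for $j=2,3$. Take $\mathcal A_1=V_1$ and $\mathcal A_2=V_2$. Take $\mathcal A_3=V_2\oplus V_3$ if $2<3$, and $\mathcal A_3=V_3$ otherwise. Set $k_1=\nu-\kappa$ and $k_2=k_3=\nu$.

Let $G_3$ and $G_2$ be the symmetric matrices of $F_1-F_0$ and $F_2-F_1$, and define

$$Q=F_0(z)+\sum_{j=2,3}\big(u_j^Tv_j-z^Tv_j+u_j^TG_jz\big).$$

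The $j$th summand equals $z^TG_jz+(u_j-z)^T(v_j+G_jz)$. Choose $s$ and $B$ with $s^2I-BB^T=4Q$.

Suppose the formula is satisfiable, and let $Z$ be the subspace from Lemma 5.2. Then $Q$ vanishes on

$$L=Z\oplus(Z\times Z^\perp)\oplus(Z\times Z^\perp).$$

The complement of $L$ is a sum of subspaces of $V_1,V_2,V_3$ of dimensions $k_1,k_2,k_3$. So $(I-\Pi_L)B$ is feasible and $\mathrm{OPT}\le s$.

Conversely, suppose a feasible solution has squared error at most $s^2+4\epsilon$, where $\epsilon<1/4$. Let $L$ be the orthogonal complement of the sum of the column spans of the $A_pX_p$. Then $Q(x)\ge-\epsilon\|x\|^2$ on $L$. For either choice of $\mathcal A_3$, we have $L=L_1\oplus L_{23}$ with $L_1\subseteq V_1$ and $L_{23}\subseteq V_2\oplus V_3$, and

$$\dim L_1\ge\kappa,\qquad\dim(L_{23}\cap V_3)\ge\nu,\qquad\dim L_{23}\ge2\nu .$$

Let $z_0\in L_1$ be a unit vector. Then $F_0(z_0)\ge-\epsilon$.

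The space $\mathbb Rz_0\oplus(L_{23}\cap V_3)$ has dimension greater than $\nu$. It therefore contains a nonzero vector $x$ with $u_3-z=-(v_3+G_3z)$. Call this common value $w$. Then

$$F_1(z)-\|w\|^2=Q(x)\ge-\epsilon\big(4\|w\|^2+\mathrm{poly}\cdot\|z\|^2\big).$$

If $z=0$, this forces $w=0$ and hence $x=0$. So $z$ is a nonzero multiple of $z_0$, and $F_1(z_0)\ge-\mathrm{poly}\cdot\epsilon$.

The same argument in $\mathbb Rz_0\oplus L_{23}$, with the $2\nu$ equations for $j=2,3$, gives $F_2(z_0)\ge-\mathrm{poly}\cdot\epsilon$. For small enough $\epsilon=1/\mathrm{poly}$, Lemma 5.2 shows that the formula is satisfiable. Since $s=\mathrm{poly}$, the relative gap between the two cases is $1/\mathrm{poly}$. ∎

### 5.2. Two subspaces in the Frobenius norm

**Theorem 5.3.** *If $\mathcal P$ has at least two elements, then for some constant $c$ it is NP-hard to approximate the Frobenius norm version of (1) within a factor $1+n^{-c}$.*

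*Proof.* A nested pair is an instance of both two-element patterns, so it suffices to treat that case. Take

$$A_1=\begin{bmatrix}I\\0\end{bmatrix},\qquad A_2=I,\qquad B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\qquad k_1=k_2=k,\qquad d=3k.$$

The lower rows of a feasible matrix lie in a $k$-dimensional space. Its upper rows lie in a $2k$-dimensional space containing that one. So the squared optimum is

$$\min\ \|B_1(I-P_1-P_2)\|_F^2+\|B_2(I-P_1)\|_F^2,$$

over orthogonal projections $P_1,P_2,P_3$ of rank $k$ with sum $I$. Taking $B_j^TB_j=s^2I-K_j$ turns the objective into a constant plus $\operatorname{tr}(K_1(P_1+P_2))+\operatorname{tr}(K_2P_1)$. By rounding and scaling $K_1,K_2$, it suffices to prove the following: minimizing an affine function of $(P_1,P_2,P_3)$ with coefficients of size poly is NP-hard to additive error $1/\mathrm{poly}$.

**A problem over orthogonal matrices.** Let $G$ be the adjacency matrix of a graph on $k$ vertices, and let $\mu$ be the least number of edges left uncut by a bipartition. With $\tau_i=i/(k+1)$, put

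$$C=\operatorname{diag}\Big(\frac{1-\tau_i^2}{1+\tau_i^2}\Big),\qquad S=\operatorname{diag}\Big(\frac{2\tau_i}{1+\tau_i^2}\Big),\qquad \Lambda=S^2=\operatorname{diag}(\lambda_i).$$

Then $C^2+S^2=I$. The diagonal entries of $C$ and $S$, and the gaps between the $\lambda_i$, are at least $1/\mathrm{poly}$. For an orthogonal $k\times k$ matrix $O$, define

$$\psi(O)=\sum_{i,j}\big(|\lambda_i-\lambda_j|\,O_{ij}-\epsilon G_{ij}\big)^2 .$$

We claim that for all sufficiently small $\epsilon\le1/\mathrm{poly}$,

$$\big|\min_O\psi(O)-2\mu\epsilon^2\big|\le\mathrm{poly}\cdot\epsilon^3. \tag{12}$$

If $\psi(O)\le\psi(I)$, the off-diagonal entries of $O$ have size at most $\mathrm{poly}\cdot\epsilon$. Its diagonal entries are then within $\mathrm{poly}\cdot\epsilon^2$ of signs $x_i$. Orthogonality of columns gives $|x_iO_{ij}+x_jO_{ji}|\le\mathrm{poly}\cdot\epsilon^2$ for $i\ne j$. So each edge with $x_i=x_j$ contributes at least $2\epsilon^2-\mathrm{poly}\cdot\epsilon^3$. This gives the lower bound in (12).

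For the upper bound, take an optimal bipartition $x\in\{\pm1\}^k$. Let $\Omega_{ij}=\epsilon x_i/|\lambda_i-\lambda_j|$ on cut edges, and $\Omega_{ij}=0$ elsewhere. Then $\Omega$ is skew-symmetric, and $O=\operatorname{diag}(x)e^\Omega$ has $\psi(O)\le2\mu\epsilon^2+\mathrm{poly}\cdot\epsilon^3$.

**Encoding $O$ by projections.** Put $E=[I\ \ 0\ \ 0]$ and $H_\pm=[\mp C\ \ I\ \ 0]$. The function

$$\Phi=\|H_+P_1\|_F^2+\|H_-P_2\|_F^2+\|EP_3\|_F^2$$

is linear in the projections. For orthogonal $O$, let

$$U_\pm(O)=\frac1{\sqrt2}\begin{bmatrix}I\\ \pm C\\ \pm OS\end{bmatrix}.$$

The columns of $[U_+\ U_-]$ are orthonormal, and $P_1=U_+U_+^T$, $P_2=U_-U_-^T$ gives $\Phi=0$.

Conversely, suppose $\Phi\le\eta$ for a small $\eta\le1/\mathrm{poly}$. Write $\approx$ for equality up to $\mathrm{poly}\cdot\sqrt\eta$, and let $a_j,b_j,c_j$ be the three $k\times k$ blocks of $P_jE^T$. Then

$$b_1\approx Ca_1,\qquad b_2\approx-Ca_2,\qquad b_1+b_2\approx0,\qquad a_1+a_2\approx I .$$

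Hence $a_1\approx I/2$ and $b_1\approx C/2$. The matrix $U=\sqrt2P_1E^T$ has $U^TU=2a_1\approx I$, and its columns lie in the $k$-dimensional range of $P_1$. So $P_1\approx UU^T$. The relation $U^TU\approx I$ also gives $4c_1^Tc_1\approx S^2$. Thus $2c_1S^{-1}\approx O$, where $O$ is its orthogonal polar factor, and $P_1\approx U_+(O)U_+(O)^T$.

Finally, $U_+U_+^T$ has blocks $OS/2$ and $O\Lambda O^T/2$, and

$$\sum_{i,j}(\lambda_i-\lambda_j)^2O_{ij}^2=2\operatorname{tr}\Lambda^2-2\operatorname{tr}(\Lambda O\Lambda O^T).$$

So $\psi(O)=\Psi(U_+U_+^T)$ for an affine function $\Psi$ with coefficients of size poly.

A minimizer of $\Phi+\omega\Psi(P_1)$ has $\Phi\le\mathrm{poly}\cdot\omega$. The minimum is therefore within $\mathrm{poly}\cdot\omega^{3/2}$ of $\omega\min_O\psi(O)$. Choose first $\epsilon$ and then $\omega$ as sufficiently small inverse polynomials. By (12), an estimate of this minimum to additive error $1/\mathrm{poly}$ determines $\mu$. ∎

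Theorems 4.3, 5.1 and 5.3 establish the table in Section 1. The hardness gaps are inverse polynomial, so they exclude fully polynomial approximation schemes unless P = NP. We do not prove hardness for a constant factor.

## References

Joseph A. Ball and J. William Helton. A Beurling–Lax theorem for the Lie group $U(m,n)$ which contains most classical interpolation theory. *Journal of Operator Theory*, 9:107–142, 1983.

Bo Bernhardsson, Anders Rantzer, and Li Qiu. Real perturbation values and real quadratic forms in a complex vector space. *Linear Algebra and its Applications*, 270:131–154, 1998.

Vitalij M. Bondarenko, Vyacheslav Futorny, Tatiana Klimchuk, Vladimir V. Sergeichuk, and Kostyantyn Yusenko. Systems of subspaces of a unitary space. *Linear Algebra and its Applications*, 438:2561–2573, 2013.

Michael R. Garey and David S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

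Juan-Miguel Gracia. Nearest matrix with two prescribed eigenvalues. *Linear Algebra and its Applications*, 401:277–294, 2005.

Chirag Gupta, Praneeth Kacham, and David P. Woodruff. Fast operator norm low rank approximation inside a subspace. Manuscript, n.d.

Praneeth Kacham and David P. Woodruff. Reduced-rank regression with operator norm error. In *Conference on Learning Theory*, 2021. arXiv:2011.04564.

Zehua Lai, Lek-Heng Lim, and Ke Ye. Grassmannian optimization is NP-hard. arXiv:2406.19377, 2024.

Chi-Kwong Li and Nung-Sing Sze. Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations. *Proceedings of the American Mathematical Society*, 136:3013–3023, 2008.

Ross A. Lippert. Fixing two eigenvalues by a minimal perturbation. *Linear Algebra and its Applications*, 406:177–200, 2005.

Eric F. Lock, Katherine A. Hoadley, J. S. Marron, and Andrew B. Nobel. Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Annals of Applied Statistics*, 7(1):523–542, 2013.

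Alexander N. Malyshev. A formula for the 2-norm distance from a matrix to the set of matrices with multiple eigenvalues. *Numerische Mathematik*, 83:443–454, 1999.

Kevin Shu. The unbalanced Procrustes problem is NP-hard. arXiv:2612.01913, 2026.

Kin Cheong Sou and Anders Rantzer. On generalized matrix approximation problem in the spectral norm. *Linear Algebra and its Applications*, 436(7):2331–2341, 2012.

Raja P. Velu. Reduced rank models with two sets of regressors. *Applied Statistics*, 40(1):159–170, 1991.
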